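# The sharp growth rate of the damped BFGS matrices in a nonmonotone flexible filter method

Claude

*Autonomous unpublished manuscript*

## Abstract

The nonmonotone flexible filter method of Su, Li and Hou is analyzed with bounded matrices $H_k$, but implemented with Powell's damped BFGS update of objective gradient differences. We determine how far this update can be from bounded. If the gradient differences are at most a constant times the step lengths, then $\ln\|H_k\|=O(\phi_n^k)$ in dimension $n\ge3$, where $\phi_n<2$ is the $(n-1)$-step Fibonacci constant. For $n=2$ the bound is $\frac{\ln5}{2}k^2+O(k)$. Both rates are attained on $C^2$ problems where the method accepts every full step and converges to a nondegenerate vertex solution. For $n\ge3$, the doubly exponential rate is also attained on $C^\infty$ problems, with any order of convergence between $1$ and $\phi_n$. An order above $\phi_n$ and a Hölder continuous Hessian allow at most exponential growth. As an application, the full-step iteration is locally quadratically convergent at a nondegenerate vertex without any boundedness assumption on the matrices.

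**MSC:** Primary 90C30; secondary 90C53, 65K05

**Keywords:** filter; SQP; damped BFGS update; unbounded Hessian approximations; lower bound

## 1 Introduction

This paper concerns quasi-Newton methods for the problem

$$
\text{(P)}\qquad \min f(x)\quad\text{s.t. } c_i(x)\le0,\quad i=1,\dots,m,
$$

where $x\in\mathbb R^n$, $n\ge2$, and all functions are of class $C^2$. We write $g=\nabla f$ and $A=(\nabla c_1,\dots,\nabla c_m)$, and denote the values of $f,c,g,A$ at $x_k$ by $f_k,c_k,g_k,A_k$. Unmarked norms are Euclidean or spectral.

Filter methods were introduced by Fletcher and Leyffer [1]. Su, Li and Hou [2] combined a nonmonotone, self-adaptive filter with the always feasible subproblem of Zhou [3]. Their Assumption A3 requires the model matrices $H_k$ to be bounded. Their implementation applies the damped BFGS formula of Powell [4] to the differences $g_{k+1}-g_k$. Thus the objective alone supplies the secant information, while the constraints may dictate the steps. We ask how much of A3 remains true for these matrices.

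Boundedness can often be relaxed. Powell [5] proved convergence of trust region methods under linear growth of $\|H_k\|$, and Toint [6] under the condition $\sum_k(1+\max_{i\le k}\|H_i\|)^{-1}=\infty$. Recent complexity analyses also allow growth up to linear [7, 8]. For convex objectives, a linear bound follows from the trace argument of Powell [9]; see also Byrd and Nocedal [10]. Without convexity, Powell [11] observed that damping can produce very ill-conditioned matrices. Dai [12], Mascarenhas [13] and Diao [14] constructed nonconvex functions on which line search BFGS fails. These works do not determine the largest possible growth of the damped matrices, and we know of no earlier result that does.

The answer involves the positive root $\phi_n$ of

$$
\phi^{-1}+\phi^{-2}+\dots+\phi^{-(n-1)}=1. \tag{1}
$$

We have $\phi_2=1$, $\phi_3=1.618\ldots$, $\phi_4=1.839\ldots$, and $\phi_n$ increases to $2$.

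For $n\ge3$ and bounded iterates, we prove $\ln\|H_k\|=O(\phi_n^k)$ (Theorem 1). We then construct problems on which the method of [2] attains this rate for every memory length (Theorem 2). Hence neither A3 nor the growth conditions above follow from the other assumptions of [2]. The same two theorems give the sharp rate for $n=2$. For smooth objectives and $n\ge3$, the number $\phi_n$ is also the critical order of convergence: doubly exponential growth can occur below it and cannot occur above it (Theorems 2 and 3). Finally, since $\phi_n<2$, the matrices cannot disturb a full-step iteration started close enough to a nondegenerate vertex (Theorem 4).

The use of traces and determinants comes from [9, 10]. The new point in the upper bound is to follow all elementary symmetric functions of the eigenvalues together. Prescribing a run and then interpolating the problem is a standard device, used for example in [12–14].

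Section 2 treats the subproblem and a single update. Section 3 recalls the algorithm. The growth properties are proved in Section 4 and illustrated in Section 5. Section 6 concludes the paper.

## 2 The SQP subproblem and the damped update

### 2.1 The SQP subproblem

The trial step $d_k$ of [2] solves

$$
\min\ g_k^Td+\tfrac12d^TH_kd\quad\text{s.t. } c_k+A_k^Td\le\Psi_k^+\mathbf 1,\quad \|d\|\le\rho_k, \tag{2}
$$

where $\mathbf 1$ is the vector of ones and

$$
\Psi_k^+=\max\Big\{0,\ \min_{\|d\|\le\rho_k}\max_i\,(c_k+A_k^Td)_i\Big\}.
$$

Inequalities between vectors are componentwise.

**Lemma 1** *Let $H_k\succ0$, $\|s\|\le\rho_k$ and $c_k+A_k^Ts\le0$. If some $\lambda\ge0$ satisfies*

$$
g_k+H_ks+A_k\lambda=0,\qquad \lambda^T(c_k+A_k^Ts)=0,
$$

*then $s$ is the unique solution of (2).*

*Proof* The existence of $s$ gives $\Psi_k^+=0$. The displayed relations are then KKT conditions for the strictly convex problem (2). □

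### 2.2 The damped update

Given $H\succ0$, $s\ne0$ and $\hat y$, put $q=s^THs$, $t=s^T\hat y/q$, and

$$
\theta=\begin{cases}1,&t\ge1/5,\\[2pt] \dfrac{4}{5(1-t)},&t<1/5,\end{cases}\qquad y=\theta\hat y+(1-\theta)Hs.
$$

Then $s^Ty=\max\{t,1/5\}\,q>0$. The updated matrix is the positive definite matrix

$$
H_+=H-\frac{Hss^TH}{q}+\frac{yy^T}{s^Ty}. \tag{3}
$$

**Lemma 2** *With $w=\sqrt{\theta/q}\,\hat y$, we have*

$$
\det H_+\ge\tfrac15\det H,\qquad H_+\preceq5(H+ww^T).
$$

*Proof* The first claim follows from the BFGS identity $\det H_+=(s^Ty/q)\det H$. Convexity of the square gives

$$
yy^T\preceq\theta\hat y\hat y^T+(1-\theta)Hss^TH.
$$

Since $s^Ty\ge q/5$, we obtain $H_+\preceq H+4Hss^TH/q+5ww^T$. Finally, $Hss^TH/q\preceq H$ by the Cauchy–Schwarz inequality. □

The next lemma adapts Fletcher's eigenvalue monotonicity for convex quadratics [15] to damping and indefinite Hessians.

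**Lemma 3** *Let $\hat y=Gs$, where $G$ is symmetric, $\|G\|\le L$, and $G\preceq\Lambda H$ with $\Lambda\ge1$. Then*

$$
G\preceq\Lambda H_+,\qquad \|H_+\|\le25\Lambda^2\|H\|+10\Lambda L.
$$

*Proof* Put $\tilde G=\theta G+(1-\theta)H$ and $\tilde\Lambda=\theta\Lambda+1-\theta\ge1$. Then $y=\tilde Gs$, $s^T\tilde Gs>0$, and

$$
(\tilde\Lambda/\Lambda)G\preceq\tilde G\preceq\tilde\Lambda H.
$$

For every $v$, formula (3) gives

$$
\begin{aligned}
\tilde\Lambda\,v^TH_+v&=\tilde\Lambda\min_\alpha\,(v+\alpha s)^TH(v+\alpha s)+\tilde\Lambda\frac{(v^T\tilde Gs)^2}{s^T\tilde Gs}\\
&\ge\min_\alpha\,(v+\alpha s)^T\tilde G(v+\alpha s)+\frac{(v^T\tilde Gs)^2}{s^T\tilde Gs}=v^T\tilde Gv.
\end{aligned}
$$

This proves the first claim.

Let $P=\Lambda H-G\succeq0$, so that $s^TPs=(\Lambda-t)q$. Since $Gs=\Lambda Hs-Ps$,

$$
\|Gs\|^2\le2\Lambda^2\|H\|q+2\|P\|(\Lambda-t)q.
$$

We have $\theta(1-t)\le4/5$, and hence $\theta(\Lambda-t)\le\Lambda$. Together with $\|P\|\le\Lambda\|H\|+L$, this gives $\|w\|^2\le4\Lambda^2\|H\|+2\Lambda L$. Now apply Lemma 2. □

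From now on $p=n-1$, and $x=(u,z)\in\mathbb R^p\times\mathbb R$. Coordinate vectors are denoted by $e_i$.

**Definition 1** For $D,\xi\in\mathbb R^p$ with $D>0$, and for $\mu>0$, let

$$
\mathcal H(D,\xi,\mu)=\sum_{i=1}^pD_i\nu_i\nu_i^T+\mu e_ne_n^T,\qquad \nu_i=e_i-\xi_ie_n.
$$

This matrix is positive definite, and its first $p$ diagonal entries are $D_1,\dots,D_p$.

**Lemma 4** *Let $H=\mathcal H(D,\xi,\mu)$, $s=-\Delta(\xi,1)$ and $\hat y=-\Delta b\,\nu_j$, where $\Delta,b>0$. Then $Hs=-\Delta\mu e_n$ and $H_+=\mathcal H(D^+,\xi-\epsilon e_j,\mu^+)$, where*

$$
D^+=D+\frac{16b^2}{5\mu}e_j,\qquad \mu^+=\frac{\mu D_j}{5D_j^+},\qquad \epsilon=\frac{4b}{5D_j^+}. \tag{4}
$$

*Proof* Every $\nu_i$ is orthogonal to $s$. Hence $Hs=-\Delta\mu e_n$, $q=\Delta^2\mu$, $t=0$ and $\theta=4/5$. It follows that

$$
H_+=\sum_iD_i\nu_i\nu_i^T+\frac1{5\mu}(4b\nu_j+\mu e_n)(4b\nu_j+\mu e_n)^T.
$$

The last term and the $j$th term of the sum add up to

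$$
D_j^+(\nu_j+\epsilon e_n)(\nu_j+\epsilon e_n)^T+\big(\mu/5-D_j^+\epsilon^2\big)e_ne_n^T,
$$

and $\mu/5-D_j^+\epsilon^2=\mu^+$. □

## 3 The nonmonotone flexible filter algorithm

Let $h(x)=\max\{0,c_1(x),\dots,c_m(x)\}$ and $l=f+\delta_kh$, where $\delta_k$ is the self-adaptive parameter. Consider a window of at most $M$ recent iterates. Let $\bar h_k$ be the largest value of $h$ on it. Let $\bar l_k$ be the larger of $l(x_k)$ and a convex combination of the values of $l$ on it. Besides a fixed positive upper bound on $h$, the filter requires

$$
h(x_k+d_k)\le\beta\bar h_k\quad\text{or}\quad l(x_k+d_k)\le\bar l_k-\gamma h(x_k+d_k). \tag{5}
$$

Put

$$
\mathrm{rared}_k=\bar l_k-l(x_k+d_k),\qquad \mathrm{pred}_k=-g_k^Td_k-\tfrac12d_k^TH_kd_k.
$$

**Algorithm A** [2]

*Step 0.* Choose $x_0$, $H_0\succ0$, $\rho_0\ge\rho_{\min}>0$, $M\ge1$, $0<\gamma<\beta<1$, $\eta\in(0,1)$ and $\alpha_1,\alpha_2>0$. Set $k=0$ and $\delta_0=0$.

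*Step 1.* Compute $d_k$ from (2). Stop if $d_k=0$.

*Step 2.* Apply the filter test. If it is passed, adjust the self-adaptive parameter.

*Step 3.* If $\mathrm{rared}_k\le\eta\,\mathrm{pred}_k$ and $\bar h_k\le\alpha_1\|d_k\|_\infty^{\alpha_2}$, reduce $\rho_k$ and return to Step 1.

*Step 4.* Set $s_k=d_k$ and $x_{k+1}=x_k+s_k$. Update the filter and choose $\rho_{k+1}\ge\rho_{\min}$. Obtain $H_{k+1}$ from (3) with $\hat y_k=g_{k+1}-g_k$. Increase $k$ and return to Step 1.

**Remark 1** We use the sign of $\mathrm{rared}_k$ given in formula (22) of [2], and read the term $y_k^Ty_k$ in its update as $y_ky_k^T$. Our results hold for all rules for $\delta_k$, the weights and the new radii. They also hold if a point that fails the filter test is rejected outright.

**Lemma 5** *Suppose that $x_0,\dots,x_k$ and $x_k+d_k$ are feasible, $d_k\ne0$, and*

$$
f(x_k+d_k)\le f_k+g_k^Td_k. \tag{6}
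$$

*Then the trial point passes the filter test and is accepted.*

*Proof* At all these points $h=0$ and $l=f$. The zero vector is feasible in (2), so $\mathrm{pred}_k>0$. Thus $\mathrm{rared}_k\ge-g_k^Td_k>\mathrm{pred}_k>0$. This gives (5) and excludes rejection in Step 3. □

## 4 The growth properties

For runs of Algorithm A we keep the first two assumptions of [2].

**Assumptions**

- A1. The functions $f$ and $c_i$ are of class $C^2$.
- A2. The iterates and trial points lie in a compact convex set.

These imply Assumption A4 of [2], which bounds the constraint gradients. They also give a constant $L$ such that

$$
\hat y_k=G_ks_k,\qquad G_k=\int_0^1\nabla^2f(x_k+\alpha s_k)\,d\alpha,\qquad \|G_k\|\le L. \tag{7}
$$

We write $\phi=\phi_n$ and $\tau_j=\phi^{-1}+\dots+\phi^{-j}$. By (1),

$$
\tau_0=0,\qquad \tau_p=1,\qquad \phi\tau_j=1+\tau_{j-1}\quad(1\le j\le p). \tag{8}
$$

### 4.1 The upper bound

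**Theorem 1** *Let $H_k$ be generated from $H_0\succ0$ by (3), using any pairs with $s_k\ne0$ and $\|\hat y_k\|\le L\|s_k\|$. There is a constant $C$, depending only on $n$, $L$ and $H_0$, such that*

$$
\ln\max\{\|H_k\|,\|H_k^{-1}\|\}\le
\begin{cases}
C\phi_n^k,&n\ge3,\\[2pt]
\frac{\ln5}{2}k^2+C(k+1),&n=2.
\end{cases}
$$

*In particular, this holds for Algorithm A under A1 and A2.*

*Proof* Let $\sigma_j(H)$ be the $j$th elementary symmetric function of the eigenvalues of $H$, with $\sigma_0=1$. It is the sum of the principal minors of order $j$, and it is monotone with respect to $\preceq$ on positive definite matrices. Expanding the minors in an eigenbasis of $H$ gives

$$
\sigma_j(H+ww^T)\le\sigma_j(H)+\|w\|^2\sigma_{j-1}(H).
$$

The vector $w_k$ of Lemma 2 satisfies $\|w_k\|^2\le L^2\|H_k^{-1}\|$, and

$$
\|H_k^{-1}\|\le\operatorname{tr}H_k^{-1}=\frac{\sigma_p(H_k)}{\det H_k}\le\frac{5^k\sigma_p(H_k)}{\det H_0}. \tag{9}
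$$

Hence, for $1\le j\le p$,

$$
\sigma_j(H_{k+1})\le5^p\Big(\sigma_j(H_k)+\frac{5^kL^2}{\det H_0}\,\sigma_p(H_k)\,\sigma_{j-1}(H_k)\Big). \tag{10}
$$

Put $C_k=\ln\big(5^p(1+5^kL^2/\det H_0)\big)$, so that $0\le C_k\le k\ln5+O(1)$. Choose $U_0\ge0$ with $\ln\sigma_j(H_0)\le\tau_jU_0$ for $1\le j\le p$, and let $U_{k+1}=\phi(U_k+C_k)$. We claim that

$$
\ln\sigma_j(H_k)\le\tau_jU_k\qquad(0\le j\le p). \tag{11}
$$

Suppose that this holds for $k$, and let $j\ge1$. By (8), both $\sigma_j(H_k)$ and $\sigma_p(H_k)\sigma_{j-1}(H_k)$ are at most $\exp(\phi\tau_jU_k)$. Since $\phi\tau_j\ge1$, inequality (10) yields

$$
\ln\sigma_j(H_{k+1})\le\phi\tau_jU_k+C_k\le\tau_jU_{k+1}.
$$

This proves (11).

Now $U_k=\phi^k\big(U_0+\sum_{i<k}\phi^{-i}C_i\big)$. For $n\ge3$ the sum is bounded. For $n=2$ we have $\phi=1$ and $U_k\le\frac{\ln5}{2}k^2+O(k+1)$. The theorem follows from (9), (11) and $\|H_k\|\le\sigma_1(H_k)$. □

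### 4.2 The matching lower bound

We apply Lemma 4 to the first $p$ coordinates in turn. Let $j(k)\in\{1,\dots,p\}$ be congruent to $k+1$ modulo $p$, and put

$$
b_k=\frac1{k+1}\quad(n=2),\qquad b_k=\exp\Big(-\frac{\phi^k}{4(k+1)^2}\Big)\quad(n\ge3).
$$

Start with $D_0=\mathbf 1$ and $\mu_0=1$. Define $D_{k+1}$, $\mu_{k+1}$ and $\epsilon_k$ from $D_k$ and $\mu_k$ by (4), with $b=b_k$ and $j=j(k)$. Finally, let

$$
\xi_k=\sum_{i\ge k}\epsilon_ie_{j(i)}. \tag{12}
$$

Components of these vectors are written $D_{k,j}$ and $\xi_{k,j}$. All these sequences depend only on $n$.

**Lemma 6** *The series (12) converges, and $0<\xi_{k+1}\le\xi_k$. If $n=2$, then*

$$
\ln D_{k,1}\ge\tfrac{\ln5}{2}k^2-O(k\ln k).
$$

*If $n\ge3$, then for $k\ge1$,*

$$
\max_j\ln D_{k,j}\ge\frac{\phi^{k-1}}{6p},\qquad \|\xi_k\|_1=O\big(\exp(-\phi^k/12)\big),\qquad \mu_k=O(\|\xi_k\|_1).
$$

*Proof* Put $E_k=\ln D_{k+1,j(k)}\ge0$, with $E_k=0$ for $k<0$. The entries of $D_k$ have logarithms $E_{k-1},\dots,E_{k-p}$. Let $S_k$ be their sum. By (4),

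$$
\mu_k\prod_jD_{k,j}=5^{-k},\qquad\text{that is,}\qquad \mu_k=5^{-k}\exp(-S_k). \tag{13}
$$

Since $\ln(16/5)>1$, formula (4) also gives

$$
E_k\ge S_k+k\ln5+1+2\ln b_k.
$$

Let $V_k=\sum_{i=1}^p\tau_{p+1-i}E_{k-i}$. Then $V_0=0$ and $V_k\le S_k$. By (8), $V_{k+1}-\phi V_k=E_k-S_k$. Therefore

$$
S_k\ge\phi^{k-1}\sum_{i=0}^{k-1}\phi^{-i}(i\ln5+1+2\ln b_i). \tag{14}
$$

For $n=2$ this is the stated bound. For $n\ge3$ and $k\ge1$, the sum in (14) is at least

$$
1-\frac12\sum_{i\ge0}(i+1)^{-2}=1-\frac{\pi^2}{12}>\frac16.
$$

Thus $S_k\ge\phi^{k-1}/6$, which gives the bound for $\max_j\ln D_{k,j}$.

Next, (4) gives $\epsilon_k\le\mu_k/(4b_k)$. For $n=2$ this is at most $(k+1)5^{-k}$. For $n\ge3$ we have $\phi<2$ and $\ln b_k=o(\phi^k)$, so (13) gives $\epsilon_k\le5^{-k}\exp(-\phi^k/12)$ for large $k$. The claims about convergence, monotonicity and decay of $\xi_k$ follow.

Finally, let $n\ge3$ and $k\ge1$. Then $j(k)\ne j(k-1)$, and (13) gives

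$$
\mu_kD_{k,j(k)}\le\frac1{D_{k,j(k-1)}}=\frac{5\epsilon_{k-1}}{4b_{k-1}}=o(b_k).
$$

Hence $\mu_k/\epsilon_k=5\mu_kD_{k,j(k)}/(4b_k)+4b_k$ is bounded. Since $\epsilon_k\le\|\xi_k\|_1$, the proof is complete. □

**Lemma 7** *Let $\chi\in C^\infty(\mathbb R^n)$ have compact support in $\{1/2<z<2\}$, let $0<z_{k+1}\le z_k/4$, and put $\chi_k(x)=\chi(x/z_k)$. Let $r\ge1$ be an integer, and let $\ell_k$ be affine functions with*

$$
|\ell_k(0)|+z_k\|\nabla\ell_k\|=o(z_k^r).
$$

*Then $\sum_k\chi_k\ell_k$ is of class $C^r$, and its derivatives of orders $0,\dots,r$ vanish at the origin.*

*Proof* The supports are disjoint and accumulate only at the origin. On the $k$th support, $\|x\|$ is comparable to $z_k$. The derivatives of $\chi_k\ell_k$ of order $i\le r$ are bounded by a constant times $z_k^{-i}(|\ell_k(0)|+z_k\|\nabla\ell_k\|)$. Thus those of the sum are $o(\|x\|^{r-i})$ as $x\to0$. Induction on $i$ gives the claim. □

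**Theorem 2** *Let $n\ge2$, $H_0\succ0$ and $\rho_{\min}>0$ be given. There are a problem (P) and a starting point with the following properties, for every choice of the other parameters of Algorithm A.*

*Assumptions A1 and A2 hold, and the constraint gradients are linearly independent everywhere. Every trial step lies strictly inside the trust region and is accepted. The iterates are strictly feasible and converge to a global minimizer, at which all constraints are active with positive multipliers. Moreover,*

$$
\ln\|H_k\|=\Theta(\phi_n^k)\quad(n\ge3),\qquad \ln\|H_k\|\sim\tfrac{\ln5}{2}k^2\quad(n=2).
$$

*The problem can be chosen in either of two ways.*

(i) *It is of class $C^2$ with $m=n$, the convergence is Q-cubic, and $A_k$ does not depend on $k$.*

(ii) *If $n\ge3$ and $\omega\in(1,\phi_n)$ is prescribed, it is of class $C^\infty$ with $m=n-1$, and the convergence has Q-order $\omega$.*

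*Proof* We first work with the initial matrix $\mathcal H(D_0,\xi_0,\mu_0)$. The constants in the conditions on $z_0$ below do not depend on $z_0$.

*The iterates.* In case (i) put $\omega=3$. Let $z_{k+1}=z_k^\omega$, with $z_0\in(0,1)$ so small that $z_{k+1}\le z_k/4$. Define

$$
\Delta_k=z_k-z_{k+1},\qquad u_k=\sum_{i\ge k}\Delta_i\xi_i,\qquad x_k=(u_k,z_k).
$$

Then

$$
s_k:=x_{k+1}-x_k=-\Delta_k(\xi_k,1),\qquad 0<u_k\le z_k\xi_k. \tag{15}
$$

In particular, $\|x_k\|$ is comparable to $z_k$, so $x_k\to0$ with Q-order $\omega$. Also $\|s_k\|<\rho_{\min}$ for all $k$ when $z_0$ is small.

Fix $\chi\ge0$ as in Lemma 7, equal to $1$ near the box $\{(u,1):0\le u\le\xi_0\}$. Near $x_k$ we then have $\chi_k=1$ and $\chi_i=0$ for $i\ne k$.

*The objective.* Put

$$
a_k=\sum_{i\ge k}\Delta_ib_ie_{j(i)}\in\mathbb R^p,\qquad \zeta_k=\sum_{i\ge k}\Delta_ib_i\xi_{i,j(i)}.
$$

Both sequences are nonnegative and nonincreasing. With $\bar b_k=\sup_{i\ge k}b_i\le1$,

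$$
\|a_k\|_1\le z_k\bar b_k,\qquad \zeta_k\le z_k\bar b_k\|\xi_k\|_1. \tag{16}
$$

Define

$$
F(x)=\mathbf 1^Tu+\sum_k\chi_k(x)\big[a_k^Tu+\zeta_k(2z_k-z)\big].
$$

Since $\bar b_k\to0$, Lemma 7 and (16) give $F\in C^2$. In case (ii), the inequality $\omega<\phi$ implies $\bar b_k=o(z_k^r)$ for every $r$, so $F\in C^\infty$. In both cases

$$
F(0)=0,\qquad \nabla F(0)=(\mathbf 1,0),\qquad F(x)\ge\mathbf 1^Tu\quad\text{if }u\ge0. \tag{17}
$$

We have $\nabla F(x_k)=(\mathbf 1+a_k,-\zeta_k)$, and therefore

$$
\nabla F(x_{k+1})-\nabla F(x_k)=-\Delta_kb_k\big(e_{j(k)}-\xi_{k,j(k)}e_n\big). \tag{18}
$$

Furthermore $F(x_k)=(\mathbf 1+a_k)^Tu_k+\zeta_kz_k$. Monotonicity of $a_k$ and $\zeta_kz_k$ gives

$$
F(x_k)-F(x_{k+1})\ge(\mathbf 1+a_k)^T(u_k-u_{k+1})\ge-\nabla F(x_k)^Ts_k. \tag{19}
$$

Relations (18) and (19), read between their outer members, survive the addition of a linear function to $F$. By (12), (15), (18) and Lemma 4, the updates along the prescribed points produce

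$$
H_k=\mathcal H(D_k,\xi_k,\mu_k),\qquad H_ks_k=-\Delta_k\mu_ke_n. \tag{20}
$$

We now choose constraints that make $s_k$ the solution of (2).

*Case (i).* Let

$$
f(x)=F(x)+z,\qquad c(x)=-x+\sum_k\chi_k(x)\,x_{k+1}.
$$

Since $\|x_{k+1}\|=O(z_k^3)$, Lemma 7 gives $c\in C^2$. We have $c_k=s_k<0$ and $A_k=-I$, so $c_k+A_k^Ts_k=0$. The vector

$$
\lambda=g_k+H_ks_k=(\mathbf 1+a_k,\ 1-\zeta_k-\Delta_k\mu_k)
$$

is positive for small $z_0$, because $\zeta_k+\Delta_k\mu_k\le z_0(\|\xi_0\|_1+1)$. Lemma 1 gives $d_k=s_k$.

*Case (ii).* Let $f=F$ and

$$
c(x)=-u+\sum_k\chi_k(x)\big[u_{k+1}+\kappa_k(z-z_{k+1})\xi_k\big],\qquad
\kappa_k=\frac{\zeta_k+\Delta_k\mu_k}{(\mathbf 1+a_k)^T\xi_k}.
$$

By (16) and Lemma 6, $\kappa_k\le Kz_k$ with $K$ depending only on $n$. Thus $0<\kappa_k<1$ for small $z_0$. Lemma 6 also gives $\|\xi_k\|=o(z_k^r)$ for every $r$. Hence $c\in C^\infty$, by (15) and Lemma 7.

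Near $x_k$, the function $c$ coincides with an affine function that vanishes at $x_{k+1}$. So

$$
c_k=-(1-\kappa_k)\Delta_k\xi_k<0,\qquad c_k+A_k^Ts_k=0,\qquad A_k\lambda=(-\lambda,\ \kappa_k\xi_k^T\lambda).
$$

For $\lambda=\mathbf 1+a_k>0$, the definition of $\kappa_k$ gives $g_k+H_ks_k+A_k\lambda=0$. Again Lemma 1 gives $d_k=s_k$.

*The run.* In both cases (19) gives (6). By induction and Lemma 5, Algorithm A accepts every trial step and generates exactly the points $x_k$ and the matrices (20). Since $\|H_k\|\ge\max_jD_{k,j}$, Lemma 6 and Theorem 1 give the stated growth.

The sums in the definitions of $c$ are nonnegative. Thus feasibility implies $x\ge0$ in case (i) and $u\ge0$ in case (ii). By (17), the origin is a global minimizer. There $c_i=0$ and $\nabla c_i=-e_i$, and all multipliers equal $1$. The first derivatives of these sums are $O(z_0^{\omega-1}+z_0)$ uniformly on $\mathbb R^n$. So the constraint gradients are independent everywhere when $z_0$ is small.

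*An arbitrary initial matrix.* Choose $T$ such that $T^T\mathcal H(D_0,\xi_0,\mu_0)T$ is the given initial matrix, and substitute $x=T\tilde x$. The steps, gradient differences and matrices become $T^{-1}s_k$, $T^T\hat y_k$ and $T^TH_kT$. The matrix $T$ does not depend on $z_0$, so we can also arrange $\|T^{-1}s_k\|<\rho_{\min}$. Lemmas 1 and 5 apply as before, and $\ln\|H_k\|$ changes by a bounded amount. □

**Remark 2** In case (i), gradient differences of the Lagrangian equal $g_{k+1}-g_k$, whatever multiplier is used at step $k$. Theorem 1 is therefore sharp for the usual Lagrangian form of Powell's update too. The solution in case (i) is a nondegenerate vertex in the sense of Definition 2 below. In case (ii) the minimizer is not isolated.

### 4.3 Fast convergence

The next result shows that $\phi_n$ cannot be replaced by a larger number in Theorem 2(ii). It also shows that the Hessian of the objective in Theorem 2(i) cannot be Hölder continuous.

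**Theorem 3** *Let A1 and A2 hold. Suppose that either*

(a) *$f$ is quadratic, or*

(b) *$\|x_k-x^*\|\le K\exp(-\omega^k/K)$ for some $K>0$ and $\omega>\phi_n$, and $\nabla^2f$ is Hölder continuous at $x^*$.*

*Then $\|H_k\|\le C^{k+1}$ for some constant $C$.*

*Proof* In case (a), the matrix $G_k$ in (7) is constant. In case (b), $\|G_k-\nabla^2f(x^*)\|=O(\exp(-\alpha\omega^k/K))$, where $\alpha$ is the Hölder exponent. By Theorem 1, in both cases

$$
\sum_k\|G_{k+1}-G_k\|\,\|H_{k+1}^{-1}\|<\infty. \tag{21}
$$

Let $\Lambda_k$ be the least number $\Lambda\ge1$ with $G_k\preceq\Lambda H_k$. Lemma 3 gives $G_k\preceq\Lambda_kH_{k+1}$, and hence

$$
\Lambda_{k+1}\le\Lambda_k+\|G_{k+1}-G_k\|\,\|H_{k+1}^{-1}\|.
$$

By (21), $\Lambda=\sup_k\Lambda_k$ is finite. Iterating $\|H_{k+1}\|\le25\Lambda^2\|H_k\|+10\Lambda L$ proves the result. □

**Definition 2** A KKT point is a *nondegenerate vertex* if exactly $n$ constraints are active there, their gradients are linearly independent, and their multipliers are positive.

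**Theorem 4** *Let A1 hold, let $x^*$ be a nondegenerate vertex, and let $H_0\succ0$ and $\rho_{\min}>0$. Consider the full-step iteration $x_{k+1}=x_k+d_k$ given by (2) and (3), with $\rho_k\ge\rho_{\min}$ and $\hat y_k=g_{k+1}-g_k$. If $x_0$ is sufficiently close to $x^*$, the iteration stops at $x^*$ or converges to it Q-quadratically.*

*Proof* Let $J$ be the active set, and let $N(x)=-A_J(x)^{-T}c_J(x)$ be the Newton step for $c_J=0$. There are $K,R>0$ with $KR\le1/2$ and $2R\le\rho_{\min}$ such that the following hold whenever $\|x-x^*\|\le R$:

- $\|x+N(x)-x^*\|\le K\|x-x^*\|^2$, and hence $\|N(x)\|\le2\|x-x^*\|$;
- $N(x)$ satisfies the linearized constraints outside $J$;
- $-A_J(x)^{-1}(g(x)+v)>0$ for all $\|v\|\le2R$.

Put $r_k=\|x_k-x^*\|$. By Lemma 1, $d_k=N(x_k)$ whenever $r_k\le R$ and $\|H_k\|r_k\le R$.

Since $\phi_n<2$, Theorem 1 provides $B\ge1$, independent of $x_0$, such that $\|H_k\|\le B^{2^k}$ as long as $r_0,\dots,r_k\le R$. Let $r_0\le R/B$. If the first $k$ steps are Newton steps, then $r_0,\dots,r_k\le R$ and $Kr_k\le(Kr_0)^{2^k}$. Thus

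$$
K\|H_k\|r_k\le(KBr_0)^{2^k}\le KR.
$$

So the next step is also a Newton step, and the result follows by induction. □

**Remark 3** The usual estimate $\|H^{-1}\|\le\|H\|^{n-1}/\det H$ would give the base $n-1$ in Theorem 1. For $n\ge4$ this is too weak for the preceding proof.

**Remark 4** BFGS is the only member of the convex Broyden class with more than exponential growth. Replace (3) by $(1-\vartheta)H_++\vartheta H_+^{\rm DFP}$, with the same damped $y$ and a fixed $\vartheta\in(0,1]$. The inverse DFP formula gives

$$
(H_+^{\rm DFP})^{-1}\preceq H^{-1}+5ss^T/q\preceq6H^{-1}.
$$

Hence $\|H_k^{-1}\|\le(6/\vartheta)^k\|H_0^{-1}\|$. With $\|v\|_H^2=v^THv$, the direct formula gives

$$
v^TH_+^{\rm DFP}v=\Big\|v-\frac{y^Tv}{s^Ty}s\Big\|_H^2+\frac{(y^Tv)^2}{s^Ty}\le2v^THv+11v^TH_+v.
$$

If $\|\hat y_k\|\le L\|s_k\|$, Lemma 2 now yields $\|H_{k+1}\|\le57(\|H_k\|+L^2\|H_k^{-1}\|)$. So the growth is at most exponential.

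## 5 Examples and numerical values

(1) The exponential growth allowed by Theorem 3 does occur. Consider

$$
\min\ u+z+uz\quad\text{s.t. } -u\le0,\quad 1-\exp(z)\le0,
$$

with $H_0=I$, $u_0=0$ and $0<z_0<\min\{1,\rho_{\min}\}$. Put $\Delta_k=1-\exp(-z_k)$. The steps $s_k=(0,-\Delta_k)$ give $\hat y_k=(-\Delta_k,0)$. The secant equation and the determinant identity then give

$$
H_k=\begin{pmatrix}1+5^k(1-5^{-k})^2&1-5^{-k}\\ 1-5^{-k}&5^{-k}\end{pmatrix}.
$$

The linearized constraints read $d\ge s_k$, we have $g_k+H_ks_k>0$, and (6) holds with equality. By Lemmas 1 and 5, these are the steps of Algorithm A. Here $0<z_{k+1}<z_k^2/2$, while $\|H_k\|\sim5^k$. This is an elementary instance of the ill-conditioning caused by damping; compare [11].

(2) Table 1 shows how early the faster growth appears. It uses the cyclic recurrence (4) with $b_k=1$, $D_0=\mathbf 1$, $\xi_0=0$ and $\mu_0=1$. Thus $H_0=I$ and $\|\hat y_k\|\le\|s_k\|$. The entries come from the scalar recurrence, not from floating point runs of Algorithm A.

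**Table 1** The integer part of $\log_{10}\max_jD_{k,j}$, a lower bound for $\log_{10}\|H_k\|$

| | $k=2$ | $k=4$ | $k=6$ | $k=8$ | $k=10$ |
|---|---|---|---|---|---|
| $n=2$ | 1 | 6 | 13 | 23 | 36 |
| $n=3$ | 1 | 8 | 29 | 85 | 233 |
| $n=4$ | 1 | 9 | 36 | 130 | 450 |

In four variables, ten updates take the identity beyond the range of double precision.

## 6 Conclusions

Under the other assumptions of [2], the best general substitute for Assumption A3 is $\ln\|H_k\|=O(\phi_n^k)$ when $n\ge3$, and $\ln\|H_k\|\le(\frac{\ln5}{2}+o(1))k^2$ when $n=2$. No choice of the memory length or of the self-adaptive parameter improves these rates. A convergence proof that covers the implemented method must therefore tolerate such growth or use properties of $H_k$ other than its norm. Theorem 4 shows that the growth can be tolerated by full steps near a nondegenerate vertex.

Our runs converge to solutions, so they concern a hypothesis of the convergence theorem in [2] and do not contradict its conclusion. The problems of Theorem 2 are finely tuned, and we make no claim about typical runs. We leave open whether doubly exponential growth can occur with analytic data, and what happens on $C^\infty$ problems at convergence order exactly $\phi_n$.
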